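\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\CA{\mathcal A}
\def\CB{\mathcal B}
\def\CD{\mathcal D}
\def\CO{\mathcal O}
\def\fa{\mathfrak a}
\def\fc{\mathfrak c}
\def\fe{\mathfrak e}
\def\fm{\mathfrak m}
\def\fp{\mathfrak p}
\def\fw{\mathfrak w}
\def\g{\gamma}
\def\hD{\widehat D}
\def\sP{\mathsf P}
\def\sQ{\mathsf Q}

\title{Removable Singularities of Flat Systems and Time-Scaled Linearization of the Under-Actuated Surface Vessel on a Straight Course}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The flat output recently found for the generic under-actuated surface vessel is singular on every straight course. We prove that, with along-track distance in place of time, the vessel is exactly linearizable near uniform straight motion by a dynamic compensator with two inputs. This holds for linear sway damping and mass ratio $\g\neq1,2$, and for analytic nonlinear damping under two explicit inequalities.

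The method also gives a general theorem. Consider a rational control system with a rational flat output, at a point where its linearization is controllable. Suppose that every invariant hypersurface through the point is either controllable or non-singular for some rational flat output. Then all nearby trajectories are given by an integral-free formula that is regular at the point, and the system is dynamic feedback linearizable there, with redundant new inputs. In this sense singularities of differential codimension two or more are always removable.
\end{abstract}

\section{Introduction}\label{intro}

A flat output reduces planning and tracking to linear design, but only where it is regular. For marine vehicles this is a serious restriction. Klotz and Vassiliou \cite{KV} have shown that the generic under-actuated unmanned surface vessel (USV) is flat; see also \cite[Example 7.15]{Hartl}. Their flat output, however, breaks down on a straight course, which is where a ship spends most of its time.

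We study the model
\begin{equation}\label{usv}
\begin{aligned}
&\dot x=u\cos\theta-v\sin\theta, &\qquad& \dot u=F_1(u,v,r)+u_1,\\
&\dot y=u\sin\theta+v\cos\theta, && \dot v=-\g ur-\beta(u,v)\,v,\\
&\dot\theta=r, && \dot r=F_2(u,v,r)+u_2.
\end{aligned}
\end{equation}
Here $x,y,\theta$ are position and heading, $u,v,r$ are the surge, sway and yaw velocities, and $u_1,u_2$ are the inputs. The mass ratio $\g$ is a positive constant, and $F_1,F_2,\beta$ are analytic. We assume $\g\ne1$, which excludes the hovercraft.

The vessel of \cite{KV} has constant $\beta>0$. The Jacobian of its flat output is a constant multiple of $\Delta^4$, where
\begin{equation}\label{Delta}
\Delta=(1+\g)^2r^4-(1+2\g)\dot r^2+(1+\g)r\ddot r+\beta^2r^2+(1-\g)\beta r\dot r .
\end{equation}
This vanishes when $r\equiv0$, although the linearization about uniform straight motion is controllable.

The vessel therefore raises a general question: what survives of flatness at a singular point where the linearization is controllable? Kaminski, L\'evine and Ollivier \cite{KLO} separated apparent singularities, which another flat output avoids, from intrinsic ones. They proved that points where the variational system loses hyper-regularity are intrinsic. Positive results are known for particular classes, such as affine systems with $n$ states and $n-1$ inputs \cite{CLM,KLO2}. Here we give a criterion with no restriction on dimensions or on the order of the flat output.

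\subsection{Flatness and retract flatness}

A system
\begin{equation}\label{sys}
\dot x=f(t,x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,
\end{equation}
is \emph{flat} if its trajectories correspond one-to-one to arbitrary curves in $\mathbb R^m$, through formulas involving finitely many derivatives \cite{FLMR}. We call it \emph{retract flat} at a point if a formula of this kind, regular at the point, sends every nearby curve $(x(t),u(t))$ to a trajectory and leaves trajectories unchanged. All nearby trajectories are then parametrized without integrals, and the system is dynamic feedback linearizable. What is given up is uniqueness of the parameters.

We prove two results.
\begin{itemize}
\item Let \eqref{sys} be rational and have a rational flat output. It is retract flat at a linearly controllable point, unless the point lies on an uncontrollable invariant hypersurface along which every rational flat output is singular (Theorem \ref{general}).
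\item With along-track distance as independent variable, the vessel \eqref{usv} is retract flat at uniform straight motion, and is linearized there by a compensator with two inputs (Theorem \ref{ship}). This requires the inequalities \eqref{cond} on the damping, which hold for constant $\beta>0$ when $\g\neq2$.
\end{itemize}
In the second result physical time is recovered by one quadrature. Whether the vessel can be linearized on a straight course \emph{without} time scaling is not decided here; see Appendix \ref{time}. Our formulas result from finitely many differentiations and uses of the implicit function theorem, and we make no attempt to keep their order low.

Theorem \ref{general} is a differential analogue of Banecki's theorem that smooth retract rational varieties are uniformly retract rational \cite{Banecki}. Newton's method with a differential right inverse is used as in Gromov \cite[\S2.3]{Gromov}. The accompanying count of weights goes back to Levi's proof of Ritt's low power theorem \cite{Levi,Ritt}. Clearing denominators by high powers is the idea of Tougeron's implicit function theorem \cite{Tougeron}. Time scaling was used for transverse linearization of a different class of under-actuated systems in \cite{FinetPraly}.

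\section{The Track Equations of the Generic USV}\label{trackSect}

Write $u=V\cos\delta$ and $v=V\sin\delta$ with $V>0$, and let $\chi=\theta+\delta$ be the course angle. Then $\dot x=V\cos\chi$ and $\dot y=V\sin\chi$. Since $r=\dot\chi-\dot\delta$, the sway equation becomes
$$
\dot V\sin\delta+(1-\g)V\dot\delta\cos\delta=-\g u\dot\chi-\beta v .
$$
The left side has the integrating factor $V^\nu$, where $\nu=\g/(1-\g)$. We therefore replace $(u,v)$ by the coordinates
$$
p=\nu V^\nu u,\qquad \zeta=V^\nu v,
$$
and obtain $\dot\zeta=-p\dot\chi-\zeta\beta/(1-\g)$.

Where $\cos\chi>0$ we take $x$ as independent variable and denote $d/dx$ by a prime. This gives the \emph{track equations}
\begin{equation}\label{track}
y'=\tan\chi,\qquad \chi'=\kappa,\qquad \zeta'=-p\kappa-\zeta B,\qquad
B(\chi,\zeta,p)=\frac{\beta}{(1-\g)V\cos\chi},
\end{equation}
with inputs $\kappa$ and $p$. The variables $u,v,\theta$ are functions of $\chi,\zeta,p$, and $r,u_1,u_2$ follow by differentiation. Thus \eqref{track} is equivalent to the vessel with $x$ as independent variable, and $t=\int dx/(V\cos\chi)$.

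The derivative of the right side of the third equation with respect to $p$ is $-\tau$, where
\begin{equation}\label{tau}
\tau=\kappa+\zeta B_p .
\end{equation}
Hence $(y,\zeta)$ is a flat output of \eqref{track} wherever $\tau\ne0$, for any damping law. This is an explicit instance of the theorem of Martin and Rouchon on driftless systems with five states and three inputs \cite{MR}.

Suppose for example that $\beta>0$ is constant and $\g<1$. In a steady turn with $u>0$ we have $\zeta\neq0$ and $\tau=-\zeta(B/p-B_p)\neq0$, so these turns are covered. On a straight course, however, $\kappa=\zeta=0$. Time scaling alone does not remove the singularity.

\section{Dynamic Feedback Linearization via Approximate Trajectories}\label{approxSect}

In this section \eqref{sys} is any analytic system, and $x,u$ denote its state and input. On the space of infinite jets of arbitrary curves $(x(t),u(t))$ we use the coordinates $t$, $x$, $u^{(j)}$ and $e^{(j)}$, $j\geq0$, where
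$$
e=\dot x-f(t,x,u)
$$
is the \emph{error}. Fix the jet $o$ of a trajectory, so that every $e^{(j)}$ vanishes at $o$.

Let $\CA$ be the local ring of germs at $o$ of analytic functions of finitely many coordinates. It has maximal ideal $\fm$ and total derivative $D$. Let $\fe$ be the ideal generated by the $e^{(j)}$, and let $\CO\subset\CA$ consist of the germs independent of them. The ring $\CO$ carries the derivation
$$
Z=\partial_t+f\,\partial_x+\sum_ju^{(j+1)}\partial_{u^{(j)}} .
$$
Square brackets denote the differential ideal generated by a tuple, for the derivation of the ring in question. Component indices are suppressed where possible.

A \emph{correction} is a tuple $z=(\tilde x,\tilde u)\in\CA^{n+m}$ congruent to $(x,u)$ modulo $\fe$. We write $h(z)$ for the result of substituting $z$ and its derivatives into $h\in\CA$. Then $h(z)\equiv h$ modulo $\fe$, so $e(z)\in\fe$. Moreover,
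\begin{equation}\label{chain}
D\big(h(z)\big)=(Zh)(z)+h_x(z)\,e(z),\qquad h\in\CO .
\end{equation}

\begin{definition}
System \eqref{sys} is \emph{retract flat} at $o$ if some correction satisfies $e(z)=0$.
\end{definition}

Such a correction gives a dynamic feedback linearization. Regard it as a function of $t$ and the $K$-jet of an arbitrary curve $Y$ in $\mathbb R^{n+m}$. At fixed $t$ the map $\tilde x$ is a submersion, because it restricts to $x$ on trajectories. Complete $(t,\tilde x)$ to coordinates $(t,\tilde x,w)$ on the $K$-jets, and rename $\tilde x$ as $x$. The Brunovsky system $Y^{(K+1)}=\bar u$ then reads
\begin{equation}\label{comp}
\dot x=f\big(t,x,\tilde u(t,x,w)\big),\qquad \dot w=g(t,x,w,\bar u).
\end{equation}
This is \eqref{sys} with a dynamic compensator having $n+m$ inputs $\bar u$.

From now on we assume that \eqref{sys} is \emph{linearly controllable} at $o$. This means that the columns of the matrices $G_j=(f_x-D)^jf_u$, $j\ge0$, span $\mathbb R^n$ at $o$. Every vector over $\CA$ is then a finite sum $\sum G_jw_j$, with $w_j$ depending $\CA$-linearly on the vector. Since
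$$
G_{j+1}w=G_jDw-(D-f_x)(G_jw),
$$
the linearization
$$
\ell(\delta x,\delta u)=D\,\delta x-f_x\,\delta x-f_u\,\delta u
$$
has a right inverse $\mathsf R$, which is a linear differential operator with coefficients in $\CA$.

Our strategy is to push the error into smaller and smaller ideals.

\begin{definition}
A finite tuple $a=(a_i)$ in $\CO$ is \emph{attainable} if for every $N$ there is a correction with $e(z)\in\sum_i a_i(z)^N\fe$.
\end{definition}

A tuple containing $1$ is attainable. The empty tuple is attainable exactly when the system is retract flat.

\begin{lemma}\label{absorb}
If $a$ is attainable and each $a_i$ has a power in $[b]\subset\CO$, then the tuple $b$ is attainable.
\end{lemma}

\begin{proof}
Fix $N$. In characteristic zero the radical of a differential ideal is differential. Hence a power of each $a_i$ lies in the ideal generated by finitely many $Z^j(b_l^N)$. It is enough to show that the differentiated generators can be discarded one at a time, highest order first.

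So let $h_1,\dots,h_K\in\CO$, put $h=h_1$, and let $I=(h_1(z),\dots,h_K(z))$. Suppose that $e(z)\equiv w\,(Zh)(z)$ modulo $\fe I$, where $w$ is a vector with entries in $\fe$. By \eqref{chain},
$$
D\big(h(z)\big)\equiv\big(1+h_x(z)w\big)(Zh)(z)\pmod{\fe I}.
$$
Let $z^*$ be obtained from $z$ by subtracting $w\,h(z)/(1+h_x(z)w)$ from $\tilde x$. Then $e(z^*)\in\fe I$. The $h_i$ involve no derivatives of $x$, so $h_i(z^*)-h_i(z)\in\fe I$. By Nakayama's lemma the $h_i(z^*)$ also generate $I$.
\end{proof}

For a finite tuple $\alpha$ in a differential ring, let $M_\alpha(d,b)$ be the ideal generated by products of $d$ derivatives of the $\alpha_i$ whose orders add up to at most $b$. Order zero is allowed. Thus $[\alpha]^2=\bigcup_bM_\alpha(2,b)$, and differentiation raises $b$ by one. Keeping only the factors of lowest order shows that
\begin{equation}\label{levi}
M_\alpha(2d,db)\subset M_\alpha(2,b)\cap M_\alpha(1,b)^d .
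\end{equation}

\begin{lemma}\label{newton}
Let $z$ be a correction and let $\alpha$ be a tuple in $\CA$ with $\alpha\equiv a$ modulo $\fe$. If $e(z)$ and $a(z)-\alpha$ lie in $[\alpha]^2$, then $a$ is attainable.
\end{lemma}

\begin{proof}
If $[a]=\CO$, apply Lemma \ref{absorb}. Otherwise all derivatives of $\alpha$ lie in $\fm$. Write $M=M_\alpha$, let $L$ be the order of $\mathsf R$, and choose $b$ with $e(z)\in M(2,b-2L)$. Define corrections
$$
z_0=z,\qquad z_{k+1}=z_k-\mathsf R(z_k)\,e(z_k).
$$
By Taylor's formula, $e(z_{k+1})$ lies in the square of the ideal generated by $z_{k+1}-z_k$. Induction gives
$$
e(z_k)\in M(2^{k+1},2^kb-2L),\qquad z_{k+1}-z_k\in\fe\cap M(2^{k+1},2^kb).
$$
By \eqref{levi}, it follows that $e(z_{k+1})\in\fe\,M(1,b)^{2^k}$, and that all $e(z_k)$ and $z_k-z$ lie in $M(2,b)$. Hence there is $C\ge b$, independent of $k$, with $a(z_k)-\alpha\in M(2,C)$. Now \eqref{chain} gives
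$$
(Z^ja)(z_k)-D^j\alpha\in M(2,C+j)\subset\fm\,M(1,C),\qquad j\le C .
$$
By Nakayama's lemma, the $(Z^ja)(z_k)$ with $j\le C$ generate $M(1,C)$, for every $k$. So the tuple $(Z^ja)_{j\le C}$ is attainable, and Lemma \ref{absorb} applies.
\end{proof}

Next we construct corrections as in Lemma \ref{newton} from functions that behave like a flat output along the zero set of $[a]$. These functions may have poles at $o$. Let $\Omega$ be the free $\CO$-module on $dx$ and the $du^{(j)}$, with $t$ treated as a constant. The derivation $Z$ acts on $\Omega$ and commutes with $d$.

\begin{proposition}\label{step}
Let $S\subset\CO\setminus\{0\}$ be a multiplicative set, and put $\CO'=S^{-1}\CO$ and $\Omega'=S^{-1}\Omega$. Let $a$ be a finite tuple in $\CO$ and $\Phi$ a finite tuple in $\CO'$. Let $\CD$ be the $\CO'$-span of all $dZ^j\Phi$. Suppose that
\begin{enumerate}
\item[(i)] $\Omega'=\CD+[a]\Omega'$;
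\item[(ii)] for each $k$, the forms $dZ^j\Phi$, $j\le k$, have dual vector fields with coefficients in $\CO'$.
\end{enumerate}
Then there is $s\in S$ such that $a$ is attainable whenever $(a,s)$ is.
\end{proposition}

\begin{proof}
We may assume $[a]\neq\CO$. Iterating (i) gives $\Omega'=\CD+[a]^2\Omega'$. Let $H$ consist of $x$, $a$, and the $u^{(j)}$ from $j=0$ up to the highest order occurring in $a$. Choose $b$ with $dh\in\CD+M_a(2,b)\Omega'$ for all $h\in H$, and put $C=2b$. Applying $Z$ gives finitely many relations
\begin{equation}\label{rel}
dZ^lh\in\CD+M_a(2,b+l)\Omega',\qquad h\in H,\ l\le2C .
\end{equation}
Choose $k\geq1$ so that their terms in $\CD$ involve only $Z^j\Phi$ with $j<k$. Let $X_0,\dots,X_k$ be the tuples of dual fields given by (ii), each with finitely many nonzero components. Let $s\in S$ be a common denominator for $\Phi$, these fields, and the coefficients in \eqref{rel}.

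Below, $N$ is a sufficiently large integer, and $c$ denotes constants independent of $N$.

\medskip\noindent\emph{Step 1: errors divisible by $s^N$.}
Let $\CB$ be the ring of analytic germs in $t,x,u^{(j)}$ and new vector variables $W_0,W_1,\dots\in\mathbb R^n$, at $o$ and $W=0$. Let $\fw$ be the ideal of the $W_j$. Give $\CB$ the derivation
$$
\hD=Z+s^NW_0\,\partial_x+\sum_jW_{j+1}\partial_{W_j},
$$
which is the total derivative for curves with error $s^NW_0$. There is $N'=N-c$ such that $\hD^j\Phi-Z^j\Phi\in s^{N'}\fw$ for $j\le k$.

Let $\iota$ denote the substitution that adds the vector $s^{N'}\sum_j\lambda_jX_j$ to the coordinates $(x,u,\dot u,\dots)$. It multiplies $s$ by a unit. We determine $\lambda$ from
\begin{equation}\label{iota}
\iota(Z^j\Phi)=\hD^j\Phi,\qquad j\le k .
\end{equation}
Subtract $Z^j\Phi$ and divide by $s^{N'}$. The left side becomes the analytic function $\lambda_j+s^{N-c}O(\lambda^2)$, and the right side lies in $\fw$. The implicit function theorem gives a solution $\lambda\in\fw$. Among the $W_j$ it involves only $W_0,\dots,W_{k-1}$. We obtain a homomorphism $\iota:\CO\to\CB$ with $\iota h-h\in s^{N-c}\fw$.

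The map $\Gamma=\hD\iota-\iota Z$ is a derivation along $\iota$ and obeys the chain rule. On the coordinates it takes values in $s^{N-c}\fw$. It vanishes on $t$ and, by \eqref{iota}, on $Z^j\Phi$ for $j<k$. Evaluate \eqref{rel} on $\Gamma$. The factor $s^{N-c}$ cancels all poles, so
\begin{equation}\label{Gamma}
\Gamma(Z^lh)\in M^\iota(2,b+l),\qquad h\in H,\ l\le2C,
\end{equation}
where $M^\iota$ denotes the ideal of $\CB$ generated by $\iota M_a$.

For $C\le q\le2C$, it follows that
$$
\hD M^\iota(2,q)\subset M^\iota(2,q+1)+M^\iota(3,q+b)\subset M^\iota(2,q+1),
$$
because $\frac23(q+b)\le q$. Put $\alpha=\iota a$. By induction, $\hD^j\alpha-\iota Z^ja\in M^\iota(2,C+j)$ for $j\le C$. Nakayama's lemma now shows that $I=M^\iota(1,C)$ is generated by the $\hD^j\alpha$ with $j\le C$. By \eqref{Gamma},
\begin{equation}\label{formal}
\Gamma(h)\in I^2,\qquad h\in H .
\end{equation}

\medskip\noindent\emph{Step 2: choice of the $W_j$.}
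Since $(a,s)$ is attainable, there is a correction $z$ with
$$
e(z)=s^Nw+\sum_ia_i^Nw_i,
$$
where $w,w_i$ have entries in $\fe$. In this step $s$ and $a_i$ stand for $s(z)$ and $a_i(z)$. Put $L=k+C$. For $j\le L+1$,
$$
D^j\big(e(z)/s^N\big)=D^jw+\sum_ic_{ij}a_i^4,
$$
where $c_{i0}=w_ia_i^{N-4}s^{-N}$ and $c_{i,j+1}=Dc_{ij}+4(c_{ij}/a_i)Da_i$. For $N\ge L+6$ the entries of $c_{ij}$ lie in $a_is^{-N-j}\fe$.

To remove these poles we replace $a^4$ by the polynomial
$$
\Theta(a,\alpha)=(a-\alpha)^3(a+3\alpha)=a^4-6a^2\alpha^2+8a\alpha^3-3\alpha^4 .
$$
Thus we set $W_j=0$ for $j>L+1$ and impose
\begin{equation}\label{W}
W_j=D^jw+\sum_ic_{ij}\,\Theta\big(a_i,\alpha_i(z,W)\big),\qquad j\le L+1 .
\end{equation}
Since $s^{N-c}$ divides $a_i-\alpha_i$, the right side is analytic once $3(N-c)\ge N+L+1$. It is a combination of elements of $\fe$, so it vanishes at $o$ together with its derivative in $W$. The implicit function theorem therefore solves \eqref{W}, with $W_j\in\fe$.

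Let $\pi:\CB\to\CA$ be the substitution of $z$ and this solution. Put $\tilde\alpha=\pi\alpha$ and $J=[\tilde\alpha]$. Since $\alpha^2$ divides $a^4-\Theta$, we have
\begin{equation}\label{d1}
e(z)-s^NW_0\in J^2 .
\end{equation}
The polynomial $\Theta$ is homogeneous of degree four, and $\Theta_\alpha=-12\alpha(a-\alpha)^2$. Euler's identity and the recursion for $c_{ij}$ give, for $j\le L$,
\begin{equation}\label{d2}
DW_j-W_{j+1}=-12\sum_i\frac{c_{ij}}{a_i}(a_i-\tilde\alpha_i)^2\,\tilde\alpha_i\,(a_iD\tilde\alpha_i-\tilde\alpha_iDa_i)\in J^2 .
\end{equation}
Here $(a_i-\tilde\alpha_i)^2$ cancels the pole, once $2(N-c)\ge N+L$.

By \eqref{d1} and \eqref{d2}, $D\pi\equiv\pi\hD$ modulo $J^2$ on all germs that involve no $W_j$ with $j>L$. In particular $\pi\hD^j\alpha\equiv D^j\tilde\alpha$ for $j\le C$, so $\pi I\subset J$. Then \eqref{formal} gives
$$
D(\pi\iota h)\equiv\pi\iota Zh\pmod{J^2},\qquad h\in H .
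$$
Consider the correction $z^*=(\pi\iota x,\pi\iota u)$. Taking $h=x$ shows that $e(z^*)\in J^2$. Taking $h=u^{(j)}$ shows that $a(z^*)-\tilde\alpha\in J^2$. Lemma \ref{newton} completes the proof.
\end{proof}

\section{Removable Singularities of Flat Systems}\label{generalSect}

Now let $f$ be rational and regular at $o$. Let $R\subset\CO$ be the ring of rational functions regular at $o$. A prime differential ideal $\fp$ of $R$ defines an irreducible \emph{invariant variety} $\Sigma$ through $o$, whose function field $K$ is the fraction field of $R/\fp$.

The ring $\Lambda=K[Z]$ of linear differential operators is a left and right principal ideal domain. It is simple, since $Zt=1$. The $\Lambda$-module $\Omega_\Sigma$ of forms $\sum c\,dx+\sum c_j\,du^{(j)}$ with coefficients in $K$ is presented by the operator $\ell$. Since $\ell$ has a right inverse with coefficients in $K$, this module is projective, and hence free of rank $m$.

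Let $N_\Sigma\subset\Omega_\Sigma$ be the submodule of the forms $dh$ with $h\in\fp R_\fp$. The quotient $\Omega_K=\Omega_\Sigma/N_\Sigma$ is the module of K\"ahler differentials of $K$ over $\mathbb R(t)$. Its rank $d$ is the differential transcendence degree of $K$ over $\mathbb R(t)$ \cite{Johnson}, that is, the number of inputs that remain free on $\Sigma$. If $\fp\neq0$, a nonzero polynomial in $\fp$ of least degree in $x,u^{(j)}$ has nonzero differential in $\Omega_\Sigma$. Hence $d\le m-1$.

We use the following terms.
\begin{itemize}
\item The \emph{codimension} of $\Sigma$ is $m-d$, and $\Sigma$ is a \emph{hypersurface} if this equals $1$.
\item $\Sigma$ is \emph{controllable} if $\Omega_K$ is torsion-free. This is the usual algebraic form of the condition that the dynamics on $\Sigma$ have no first integrals \cite{AMP}.
\item A rational $m$-tuple $\Phi$ is \emph{regular along} $\Sigma$ if it lies in $R_\fp$ and $d\Phi$ is a basis of $\Omega_\Sigma$.
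\item A \emph{rational flat output} is a rational $m$-tuple that is regular along the whole system, $\fp=0$. The inverse formulas need only be algebraic.
\end{itemize}

Suppose that $\fp\ne0$, and that $\Sigma$ is controllable or has codimension at least two. We claim that some tuple is regular along $\Sigma$. By Kolchin's primitive element theorem \cite[Ch.~II, \S8]{Kolchin}, a finitely generated, differentially algebraic extension of a nonconstant differential field of characteristic zero has a single generator. So $K$ is differentially generated over $\mathbb R(t)$ by $d+1\le m$ elements. Lift them to $R_\fp$ and add zeros, to obtain an $m$-tuple $\varphi$ such that $d\varphi$ generates $\Omega_K$. By Lemma \ref{lift} of Appendix \ref{algebra}, $\Omega_\Sigma$ has a basis congruent to $d\varphi$ modulo $N_\Sigma$. This basis is $d(\varphi+h)$ for some tuple $h$ in $\fp R_\fp$, which proves the claim.

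Suppose next that along \emph{every} invariant variety through $o$, including the whole system, some tuple is regular. Call a radical differential ideal of $R$ \emph{good} if it contains an attainable tuple. The unit ideal is good, and we show that the zero ideal is good.

If it is not, there is a maximal radical differential ideal $\fa$ that is not good. Indeed, these ideals satisfy the ascending chain condition by the Ritt--Raudenbush theorem \cite{Ritt}. For the same reason $\fa=\sqrt{[a]}$ for a finite tuple $a$. Let $\fp$ be a minimal prime of $\fa$. It is a differential ideal, and $\fa R_\fp=\fp R_\fp$.

Let $\Phi$ be regular along the corresponding variety, and put $S=R\setminus\fp$. The forms $dx$ and $du$ are combinations of the $dZ^j\Phi$ over $R_\fp$, up to multiples of finitely many elements of $\fa$. Adjoin these elements to $a$. Applying $Z$ then gives condition (i) of Proposition \ref{step}. Condition (ii) holds because the $dZ^j\Phi$ are independent over $K$.

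Let $s\notin\fp$ be given by that proposition. The ideal $\sqrt{[a,s]}$ strictly contains $\fa$, so it is good. By Lemma \ref{absorb} the tuple $(a,s)$ is attainable. Hence $a$ is attainable, a contradiction. This establishes the following result.

\begin{theorem}\label{general}
Let \eqref{sys} be a rational system with a rational flat output. Let $o$ be a trajectory jet at which $f$ is regular and the system is linearly controllable. Suppose that for each irreducible invariant hypersurface $\Sigma$ through $o$, either $\Sigma$ is controllable or some rational flat output is regular along $\Sigma$.

Then the system is retract flat at $o$. In particular, it is linearized near $o$ by an analytic, possibly time-varying, compensator \eqref{comp} with $n+m$ inputs.
\end{theorem}

No condition is placed on invariant varieties of codimension two or more, and no flat output need be regular at $o$.

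The singular hypersurface need not itself be flat. Consider $\dot z=F(\ddot y)-w^2$, with $F$ a polynomial of degree at least two and inputs $\ddot y,w$. The flat output $(y,z)$ is singular exactly along the invariant varieties contained in $w\equiv0$. That hypersurface is Hilbert's equation, which is not flat \cite{Hilbert}. On it the variation of $w$ drops out of the linearization, so it is controllable whenever it contains a linearly controllable point. Its proper invariant subvarieties have codimension two. The theorem therefore applies at every linearly controllable point of this system.

\section{Parametrization of the Generic USV on a Straight Course}\label{shipSect}

We return to the track equations \eqref{track}, in which $x$ plays the part of $t$. Let $o$ be the jet of uniform motion along the $x$-axis with $u=U>0$ and $v=0$. Thus $y=\chi=\zeta=0$, $\kappa\equiv0$, and $p$ is a nonzero constant. Put $b(u)=\beta(u,0)/u$ and assume
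\begin{equation}\label{cond}
b(U)\ne0,\qquad (1-\g)\,U\,b_{uu}(U)\neq\g\,b_u(U).
\end{equation}
When $\chi=\zeta=0$ we have $B=b(u)/(1-\g)$ and $p=\nu u^{\nu+1}$. So \eqref{cond} says that $B$ and $B_{pp}$ are nonzero at $o$.

The track equations need not be rational, and the straight lines form an invariant hypersurface with first integrals. We therefore apply Proposition \ref{step} directly, twice.

First take $a$ empty, $S$ the powers of $\tau$, and $\Phi=(y,\zeta)$. The successive derivatives of $\Phi$ bring in the coordinates $\chi,\kappa^{(j)},p^{(j)}$ triangularly, and the diagonal coefficients are units or $-\tau$. So (i) and (ii) hold. It remains to prove that $\tau$ is attainable.

For this we take $a=\tau$ and $S=\{1\}$. By \eqref{tau}, $\bar\CO=\CO/[\tau]$ is the ring of germs in $x,y,\chi,\zeta,p^{(j)}$, which is a local domain. Put $\bar\Lambda=\bar\CO[Z]$ and $\bar\Omega=\Omega/[\tau]\Omega$. We shall find $\Phi$ such that $d\Phi$ is a $\bar\Lambda$-basis of $\bar\Omega$. This gives (i). It also makes the $dZ^j\Phi$ independent at $o$, which gives (ii).

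We begin with a basis that need not be exact. In $\bar\Omega$ the linearized equations contain no $dp$:
$$
Z\,dy=\sec^2\!\chi\,d\chi,\qquad Z\,d\chi=d\kappa,\qquad Z\,d\zeta=-p\,d\kappa-B_1\,d\zeta-\zeta B_\chi\,d\chi,
$$
where $B_1=B+\zeta B_\zeta$. Put
$$
\mu=(p'+pB_1-\zeta B_\chi)\cos^2\!\chi,\qquad \eta=\mu^{-1}(d\zeta+p\,d\chi)-dy .
$$
A calculation gives
$$
(Z+B_1)(\mu\eta)=-(Z\mu+B_1\mu)\,dy .
$$
At $o$ we have $\mu=pB\ne0$ and $Z\mu+B_1\mu=pB^2\neq0$. Hence $\eta,Z\eta,Z^2\eta$ span the same $\bar\CO$-module as $dy,d\chi,d\zeta$, and $(\eta,dp)$ is a $\bar\Lambda$-basis of $\bar\Omega$. In this basis
\begin{equation}\label{dtau}
d\tau=\sP\eta+c\,dp,\qquad c=\zeta B_{pp},
\end{equation}
where $\sP\in\bar\Lambda$ has order three and its leading coefficient is a unit.

In $\bar\CO$ we have $Z\zeta=\zeta(pB_p-B)$, and $B_{pp}$ is a unit. Therefore
$$
\fc=c\bar\Lambda=\zeta\bar\Lambda=\bar\Lambda\zeta
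$$
is a two-sided ideal. Let $\mu_0(\chi,p,p')$ be the value of $\mu$ at $\zeta=0$, and define the function
$$
\xi=\frac{\zeta}{\mu_0}+\int_0^\chi\frac{p\,d\phi}{\mu_0(\phi,p,p')}-y .
$$
Comparing its differential with $\eta$, we find operators $\sQ,\mathsf S\in\bar\Lambda$ with
\begin{equation}\label{dxi}
d\xi=\sQ\eta+\mathsf S\,dp,\qquad \sQ\equiv1\pmod{\fc}.
\end{equation}

The left module $\bar\Lambda/\bar\Lambda\sP$ is free over $\bar\CO$ on $1,Z,Z^2$. By Nakayama's lemma it is also free on $\sQ,Z\sQ,Z^2\sQ$. Hence $\bar\Lambda\sP+\bar\Lambda\sQ=\bar\Lambda$, and there is a relation
$$
\tilde\sP\sQ=\tilde\sQ\sP
$$
in which $\tilde\sP$ has order three and the same leading coefficient as $\sP$. Comparing orders and leading coefficients modulo $\fc$ gives $\tilde\sQ\equiv1$ modulo $\fc$.

Nakayama's lemma for the right module $\bar\Lambda/\tilde\sP\bar\Lambda$ now gives $1\in\tilde\sP\bar\Lambda+\tilde\sQ\bar\Lambda$. Multiplying on the right by $1-\tilde\sQ\in\fc$, we obtain $\mathsf F,\mathsf G\in\bar\Lambda$ with
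\begin{equation}\label{bezout}
\tilde\sP\mathsf F+\tilde\sQ(1+c\,\mathsf G)=1 .
\end{equation}
Lift these operators to $\CO[Z]$ and set
$$
\Phi^1=p+\mathsf G\tau,\qquad \Phi^2=\xi+(\mathsf F+\mathsf S\mathsf G)\tau .
$$

Work modulo the submodule of $\bar\Omega$ generated by $d\Phi^1$ and $d\Phi^2$. Equations \eqref{dtau} and \eqref{dxi} give
$$
dp\equiv-\mathsf G\,d\tau,\qquad \sQ\eta\equiv-\mathsf F\,d\tau,\qquad \sP\eta\equiv(1+c\,\mathsf G)\,d\tau .
$$
By \eqref{bezout}, $d\tau\equiv(\tilde\sQ\sP-\tilde\sP\sQ)\eta=0$. Thus $dp$, $\sP\eta$ and $\sQ\eta$ are congruent to zero, and therefore so is $\eta$. Hence $d\Phi^1,d\Phi^2$ generate the free module $\bar\Omega$ of rank two. Counting ranks after passing to the fraction field of $\bar\CO$ shows that they form a basis. So $\tau$ is attainable, and \eqref{track} is retract flat at $o$.

Finally we reduce the number of compensator inputs to two. The linearization of \eqref{track} about the uniform motion $Y_o$ has constant coefficients and is controllable. Let $\mathsf L$ be its Brunovsky parametrization by two arbitrary functions $\omega=(\omega_1,\omega_2)$, and apply the retraction to the curves $Y_o+\mathsf L\omega$.

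The error of these curves vanishes to second order in the jet of $\omega$. So the resulting trajectories still have linear part $\mathsf L\omega$, which ranges over all solutions of the linearization. In particular the five physical states $y,\theta,u,v,r$ have independent differentials as functions of that jet. The construction \eqref{comp} now applies with $\omega$ in place of $Y$. We have arrived at the following theorem.

\begin{theorem}\label{ship}
Let $\g>0$, $\g\ne1$ and $U>0$, and let the analytic damping $\beta$ satisfy \eqref{cond}. With along-track distance as independent variable, the vessel \eqref{usv} is retract flat at uniform straight motion with surge speed $U$. Near that motion it is exactly linearized by an analytic dynamic compensator with two inputs.
\end{theorem}

Suppose that $\beta(u,0)=\beta_0+\beta_1u$ with $\beta_0>0$ and $\beta_1\ge0$. Then \eqref{cond} reduces to $\g\neq2$, at every speed and whatever the terms of higher order in $v$. For the vessel of \cite{KV} with $\g<1$, Theorem \ref{ship} and Section \ref{trackSect} together give a time-scaled linearization near every steady forward motion, straight or turning.

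\appendix

\section{Lifting generators to a basis}\label{algebra}

The following lemma was used in Section \ref{generalSect}. The reduction to one generator in its proof is Stafford's argument \cite{Stafford}.

\begin{lemma}\label{lift}
Let $\Lambda=K[Z]$ be as in Section \ref{generalSect}, and let $E$ be a quotient of $\Lambda^m$ of rank $d$. If $E$ is torsion-free or $d\le m-2$, then every $m$-tuple generating $E$ is the image of a basis of $\Lambda^m$.
\end{lemma}

\begin{proof}
It suffices to show that $GL_m(\Lambda)$ acts transitively on generating $m$-tuples. Write $E=\Lambda^d\oplus T$, where $T$ has finite dimension over $K$, and let $\epsilon_1,\dots,\epsilon_d$ be a basis of $\Lambda^d$.

A generating tuple defines a surjection $\Lambda^m\to\Lambda^d$, which splits and has free kernel. So the tuple is equivalent to one of the form $(\epsilon_1+t_1,\dots,\epsilon_d+t_d,g_1,\dots,g_{m-d})$, with $t_i,g_j\in T$. The $g_j$ must generate $T$, so elementary operations remove the $t_i$. This settles the case $T=0$.

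Now let $m-d\ge2$. Among the elements $g\in g_1+\Lambda g_2$, choose one for which $\dim_K\Lambda g$ is largest. We claim that $g_2\in\Lambda g$. If not, let $\Lambda h$ be minimal among the submodules of $\Lambda g_2$ that are not contained in $\Lambda g$. It is generated by each of its elements outside $\Lambda g$. Choose $\sP\ne0$ with $\sP g=0$. Since $\Lambda$ is simple, it acts faithfully on $\Lambda h/(\Lambda h\cap\Lambda g)$, so $\sP\sQ h\notin\Lambda g$ for some $\sQ$. Then $\Lambda(g+\sQ h)$ contains $\sP\sQ h$, hence $h$, and hence $g$. This contradicts maximality.

Repeating this step reduces $(g_1,\dots,g_{m-d})$ to $(g,0,\dots,0)$, where $g$ generates $T$. If $g^*$ is another generator, elementary operations and a transposition give
$$
(g,0)\sim(g,g^*)\sim(0,g^*)\sim(g^*,0).\qedhere
$$
\end{proof}

\section{Remark on the vessel in physical time}\label{time}

Let $\beta$ be constant. Where $r\ne0$, the equation $\Delta=0$ from \eqref{Delta} is an ordinary differential equation of third order for the heading alone. It therefore defines an invariant hypersurface with first integrals. Letting $r\to0$ with $\dot r/r$ bounded shows that its closure contains the uniform straight motions.

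Hypersurfaces of this kind are the ones for which Theorem \ref{general} requires a regular flat output, and the flat output of \cite{KV} is singular along this one. We have neither constructed a tuple that is regular along it nor shown that none exists. Exact linearization of the vessel on a straight course in physical time thus remains open.

\end{document}
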